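# EXACT RATES IN HETEROSCEDASTIC REGRESSION WITH LONG MEMORY GAUSSIAN DESIGN AND ERRORS WHEN THE TIME ORDER IS IGNORED

Claude

*Autonomous unpublished manuscript*

Consider the model $Y_t=\beta'r(X_t)+\sigma(X_t)u_t$, where the design and the errors are independent standardized Gaussian sequences with long memory parameters $h$ and $H$, and with spectral densities comparable to power laws. The estimators of $\beta$ and $\sigma^2$ studied by Guo and Koul do not depend on the order of the observations. We ask how far their rates can be improved by any procedure that ignores the order, either completely ($\ell=n$) or within consecutive blocks of length $\ell$. Let $k$ be the least degree of a polynomial of the form $v'r/\sigma$ with $c'v=1$. Under moment conditions, the optimal rate for $c'\beta$ is $n^{H-1}$ if $k=0$, is $n^{-1/2}$ if there is no such polynomial, and is $(n^{-1}\sum_{j\le \ell}j^{-2(1-H)-2k(1-h)})^{1/2}$ otherwise. The lower bound holds with $\sigma$ known. Given $H$ and $h$, it is attained with $\sigma$ unknown and no smoothness. In particular, for constant $\sigma$, the least squares rate for the slope and its transition at $H+h=3/2$ cannot be improved without the time order. For $H>3/4$, the same is true of the rate $n^{2H-2}$ for $\sigma^2(x)$.

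**1. Introduction.** Suppose that $(X_t,Y_t)$, $1\le t\le n$, satisfy

$$Y_t=\beta'r(X_t)+\sigma(X_t)u_t,\qquad \beta\in\mathbb R^q,\tag{1.1}$$

where $r$ is known and $\sigma$ is positive and measurable. Let $1/2<h,H<1$, and put $a:=1-h$, $b:=1-H$. We work with the following long memory (LM) structure.

ASSUMPTION 1. The sequences $\{X_t\}$ and $\{u_t\}$ are independent, stationary and Gaussian, with mean 0 and variance 1. Their covariances and spectral densities satisfy, for some $C_X,C_u>0$,

$$\gamma_X(j)\sim C_Xj^{-2a},\qquad \gamma_u(j)\sim C_uj^{-2b},\qquad j\to\infty,$$

$$f_X(\lambda)\asymp|\lambda|^{2a-1},\qquad f_u(\lambda)\asymp|\lambda|^{2b-1},\qquad 0<|\lambda|\le\pi.$$

Fractional Gaussian noise and standardized Gaussian FARIMA$(0,d,0)$ sequences are examples.

Guo and Koul [4] showed that LM produces several slow rates in (1.1). The least squares estimator (LSE) generally has error of order $n^{H-1}$. When $r(x)=(1,x)'$ and $\sigma$ is even, its slope is $n^{1/2}$-consistent for $H+h<3/2$, but has a nonnormal limit at the rate $n^{H+h-2}$ for $H\wedge h>3/4$. Their kernel estimator of $\sigma^2(x)$ has error of order $n^{2H-2}$ when $H>(1+h)/2$.

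The model does not force all of these rates. For constant $\sigma$, generalized least squares estimates the slope at the rate $n^{-1/2}$; see [6, 17]. That method filters the data in time. In contrast, the LSE, M- and R-estimators, kernel estimators and the marked empirical process depend only on the scatterplot of the data. It is natural to ask whether some other function of the scatterplot does better, and if not, how much information about time is needed.

To formulate this, let $\ell\ge2$ divide $n$, and split $\{1,\dots,n\}$ into consecutive blocks of length $\ell$. Call a statistic *$\ell$-symmetric* if permuting the pairs $(X_t,Y_t)$ within blocks does not change it. The $n$-symmetric statistics are the functions of the scatterplot. A general $\ell$ corresponds to knowing only the period in which each pair was recorded. For $D\ge0$, define

$$V_\ell(D):=\sum_{j=1}^{\ell}j^{-2D},\qquad \delta(D):=\{V_\ell(D)/n\}^{1/2}.\tag{1.2}$$

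For $\ell=n$, the order of $\delta(D)$ is $n^{-D}$, $(\log n/n)^{1/2}$ or $n^{-1/2}$, according as $D<1/2$, $D=1/2$ or $D>1/2$.

Earlier work on symmetric statistics under LM concerns particular families. The reduction principle of [2] underlies the first-order equivalence of many robust estimators to the LSE; see [3, 9, 11]. The second-order behavior of the LSE for constant $\sigma$ is treated in [10], and kernel estimators with LM design in [12, 13]. Such expansions do not exclude a better symmetric estimator. The lower bounds in [1, 19] concern the ordered sample and reflect the difficulty of estimating a mean. We know of no published lower bound that produces the threshold $H+h=3/2$.

The closest technical work is [5, 18]. There, the unordered sample of independent, nonidentically distributed observations is compared with an i.i.d. sample from their average distribution. We borrow the idea that only this average matters. We need, however, a bound on Fisher information that can be added over dependent blocks. Lemma A.1 supplies it, in combination with the integration by parts method of Malliavin calculus [14].

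Section 2 states the information bound, which is the main result. Section 3 derives the optimal $\ell$-symmetric rate for every linear functional of $\beta$ and applies it to the LSE. Sections 4 and 5 treat $\sigma^2(x)$ and lack-of-fit tests. The longer proofs are in the Appendix. All results concern rates, not constants. They assume Gaussian errors, as does Theorem 2.1 of [4]. The lower bounds therefore also bound the worst case over the moving average errors allowed elsewhere in [4].

Below, $C$ denotes a positive constant that does not depend on $n$ or $\ell$. Stochastic orders hold along every sequence $\ell=\ell_n$. We write $X$ for a $N(0,1)$ r.v., $H_j$ for the *orthonormal* Hermite polynomials, $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|Z\|_p:=(E|Z|^p)^{1/p}$ and $\langle j\rangle:=1+|j|$.

**2. An information bound.** Let $W_t:=(X_t,u_t)$ and $W:=(W_1,\dots,W_n)$. Give the monomial $x^{\alpha_1}u^{\alpha_2}$ the weight $d(\alpha):=a\alpha_1+b\alpha_2$. For a nonzero polynomial $P(x,u)$, let $d(P)$ be the largest weight of its monomials, and put

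$$\mathcal LF(W):=\sum_{t=1}^nP(W_t)\frac{\partial F}{\partial u_t}(W).$$

THEOREM 2.1. *Suppose Assumption 1 holds, and let $D:=b+d(P)$. Then, for all $n,\ell$ and every $\ell$-symmetric $F\in C_c^\infty(\mathbb R^{2n})$,*

$$|E\mathcal LF(W)|\le C\,\|F(W)\|_2/\delta(D).\tag{2.1}$$

Thus the Fisher information retained by $\ell$-symmetric statistics about the perturbation $u\mapsto u+\theta P(x,u)$ is $O(n/V_\ell(D))$. The proof, given in the Appendix, replaces this perturbation by a shift of the LM component of the errors. The shift is hard to detect, and it is chosen to have almost the same effect on the scatterplot of each block.

We use two groups of transformations, each applied to every $W_t$:

$$\mathcal T_\theta(x,u)=(x,u+\theta P(x)),\qquad \deg P=k,\qquad D=b+ka;\tag{2.2}$$

$$\mathcal T_\theta(x,u)=(x,e^\theta u),\qquad P(x,u)=u,\qquad D=2b.\tag{2.3}$$

COROLLARY 2.1. *Under Assumption 1, in both cases, every $\ell$-symmetric Borel set $A$ satisfies*

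$$|\Pr(\mathcal T_\theta W\in A)-\Pr(W\in A)|\le C|\theta|/\delta(D),\qquad\theta\in\mathbb R.$$

PROOF. Let $F$ be as in Theorem 2.1, with $0\le F\le1$. Then $F_\theta:=F\circ\mathcal T_\theta$ has the same properties, and $dF_\theta/d\theta=\mathcal LF_\theta$ by the group property. Integrating (2.1) over $\theta$ gives the claim with $F$ in place of $1_A$. Now approximate $1_A$ by smooth functions in $L^1$ of the symmetrized sum of the two laws, and symmetrize the approximants. □

**3. Estimation of the regression parameters.** Write $r_\sigma:=r/\sigma$. We need the following moment conditions.

ASSUMPTION 2. The matrix $Er(X)r(X)'$ is finite and nonsingular, and $E|\sigma(X)r(X)|^2+E|r_\sigma(X)|^4<\infty$.

Set $\deg f:=\infty$ unless $f$ agrees a.e. with a polynomial. For $c\in\mathbb R^q\setminus\{0\}$, let

$$k(c):=\min\{\deg(v'r_\sigma):c'v=1\}.$$

Define the rates

$$e_0:=n^{-b},\qquad e_k:=\delta(b+ka)\quad(1\le k<\infty),\qquad e_\infty:=n^{-1/2}.$$

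THEOREM 3.1. *Suppose (1.1) and Assumptions 1 and 2 hold. Let $v$ attain the minimum $k=k(c)$. Then, for all $n,\ell,\beta$, all $0<\epsilon<1$ and every $\ell$-symmetric statistic $T$,*

$$\sup_{|\theta|\le3e_k}\Pr\nolimits_{\beta+\theta v}\big(|T-c'(\beta+\theta v)|>\epsilon e_k\big)\ge1-C\epsilon^{1/2}.\tag{3.1}$$

*The statistic may depend on $\sigma$ and on the laws of the design and errors.*

PROOF. Put $P:=v'r_\sigma$. Under $\beta+\theta v$, we have $(Y_t-\beta'r(X_t))/\sigma(X_t)=u_t+\theta P(X_t)$. We claim that every $\ell$-symmetric event $A$ satisfies

$$|\Pr\nolimits_{\beta+\theta v}(A)-\Pr\nolimits_\beta(A)|\le C|\theta|/e_k.\tag{3.2}$$

For $1\le k<\infty$, this is Corollary 2.1. In the other two cases, let $\Sigma_u$ be the covariance matrix of the errors and $\mathbf P:=(P(X_t))_{t\le n}$. The Kullback–Leibler divergence between the ordered samples is $\theta^2E\mathbf P'\Sigma_u^{-1}\mathbf P/2$. It is at most $C\theta^2n$, since $f_u$ is bounded below. If $P$ is constant, it is at most $C\theta^2n^{2b}$ by (A.5). Pinsker's inequality gives (3.2).

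Let $\theta_i:=3i\epsilon e_k$ for $0\le i<\lceil\epsilon^{-1/2}\rceil$. The events $\{|T-c'\beta-\theta_i|\le\epsilon e_k\}$ are disjoint, so one of them has $\Pr_\beta$-probability at most $\epsilon^{1/2}$. Apply (3.2) to it, noting that $\theta_i\le3\epsilon^{1/2}e_k$. □

We next construct one estimator that attains all of these bounds without knowledge of $\sigma$. It combines two standard devices, instruments applied to residual signs and centering within groups. Let $\tilde H_{jt}$ be $H_j(X_t)$ minus the average of $H_j(X_s)$ over the block containing $t$. With $\tilde\beta$ denoting the LSE, define, for $z\in\mathbb R^q$,

$$T_j(z):=\frac1n\sum_{t=1}^n\tilde H_{jt}\operatorname{sign}(Y_t-z'r(X_t)),\qquad \mathcal Q(z):=\frac{|z-\tilde\beta|}{e_0}+\sum_{j\ge1}\frac{|T_j(z)|}{j!\,e_j}.$$

Let $\hat\beta$ be the first point, in a fixed enumeration of $\mathbb Q^q$, at which $\mathcal Q\le1+\inf_{\mathbb Q^q}\mathcal Q$. This estimator is $\ell$-symmetric. It uses $H$ and $h$, but not $\sigma$.

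THEOREM 3.2. *Suppose (1.1) and Assumptions 1 and 2 hold. Then, for every $c\ne0$ and uniformly in $\beta$,*

$$c'(\hat\beta-\beta)=O_p(e_{k(c)}).$$

The proof is deferred to the Appendix. For simple linear regression, the two theorems give the following answer.

COROLLARY 3.1. *Let $r(x)=(1,x)'$, and suppose Assumptions 1 and 2 hold. If $1/\sigma$ agrees a.e. with a polynomial of degree $p$, the optimal $\ell$-symmetric rates for the intercept and slope are $e_p$ and $e_{p+1}$. Otherwise both are $n^{-1/2}$. In particular, for constant $\sigma$, the optimal rate for the slope is*

$$\begin{cases}n^{-1/2},&H+h<3/2,\\ n^{-1/2}(\log\ell)^{1/2},&H+h=3/2,\\ n^{-1/2}\ell^{H+h-3/2},&H+h>3/2.\end{cases}\tag{3.3}$$

PROOF. Suppose $(v_0+v_1x)/\sigma(x)$ agrees a.e. with a nonzero polynomial. If $v_1\ne0$, this polynomial changes sign at $-v_0/v_1$, and so is divisible by $v_0+v_1x$. Hence $1/\sigma$ is a polynomial in all cases, and the values of $k(c)$ follow. □

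REMARK 3.1. Take $\ell=n$ and $\sigma$ even. Since $EX\sigma(X)=0$, the second moment of $n^{-1}\sum X_t\sigma(X_t)u_t$ is $O(\delta^2(a+b))$. The centering term in the LSE of the slope is $O_p(n^{-a-b})$. Thus the LSE attains (3.3), and *the rate $n^{H+h-2}$ of [4] is the best that a function of the scatterplot can guarantee for all even $\sigma$.*

When $H+h\ge3/2$, the constants are the only least favorable functions among those satisfying Assumption 2. Indeed, a nonnegative polynomial has even degree, so every $\sigma$ that is not a.e. constant has $k\ge3$ for the slope. The examples $\sigma(x)=(1+x^2)^{-j}$, $j\ge0$, give the infinite sequence of thresholds $(1-H)+(2j+1)(1-h)=1/2$.

REMARK 3.2. For constant $\sigma$ and $H+h\ge3/2$, (3.3) shows that $n^{1/2}$-consistency is possible if and only if $\ell$ stays bounded. The rate obtained in [6, 17] therefore requires time information at a bounded resolution.

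**4. Estimation of $\sigma^2(x)$.** Here the obstruction is already present in a one-parameter family. Fix $\beta$, a positive function $\sigma$, and the laws of the design and errors. Let $\Pr_\theta$ refer to (1.1) with scale function $\sigma_\theta:=e^\theta\sigma$.

THEOREM 4.1. *Under Assumption 1, every $\ell$-symmetric statistic $T$ satisfies*

$$\sup_{|\theta|\le3\delta(2b)}\Pr\nolimits_\theta\big(|T-\theta|>\epsilon\,\delta(2b)\big)\ge1-C\epsilon^{1/2},\qquad0<\epsilon<1.$$

*In this family, the rate $\delta(2b)$ is attained by an $\ell$-symmetric estimator.*

PROOF. The lower bound follows from Corollary 2.1 for (2.3), by the last step in the proof of Theorem 3.1.

For the upper bound, let $\Pi$ be the projection that subtracts block means, and let $Z_t:=(Y_t-\beta'r(X_t))/\sigma(X_t)$. The statistic $Z'\Pi Z/\operatorname{tr}(\Pi\Sigma_u)$ is $\ell$-symmetric, with mean $e^{2\theta}$ and variance

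$$2e^{4\theta}\operatorname{tr}(\Pi\Sigma_u\Pi\Sigma_u)/\{\operatorname{tr}(\Pi\Sigma_u)\}^2.$$

Since $f_u$ is bounded below and $\Pi$ has rank at least $n/2$, we have $\operatorname{tr}(\Pi\Sigma_u)\ge n/C$. The proof of Lemma A.5(a), with $j=1$ and $u$ in place of $X$, gives $\operatorname{tr}(\Pi\Sigma_u\Pi\Sigma_u)\le CnV_\ell(2b)$. Half the logarithm of the statistic is the required estimator. □

Since $\sigma_\theta^2(x)=e^{2\theta}\sigma^2(x)$, the same rate is a lower bound for estimating the variance function at any point. For $\ell=n$ and $H>3/4$, it is $n^{2H-2}$. Hence no function of the scatterplot improves the rate in Theorem 3.1(b) of [4], even when $\sigma$ is known up to a constant factor.

**5. Lack-of-fit tests.** Add a term $\theta\Delta(X_t)$ to (1.1), where $\Delta$ is a given function. Consider testing $\theta=0$ against $\theta=\theta_n$, with $\beta$ unknown. The risk of a test is the sum of its two error probabilities, each maximized over $\beta$.

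COROLLARY 5.1. *Suppose Assumption 1 holds, and Assumption 2 holds for $(r',\Delta)'$. Let $k:=\min_v\deg\{(\Delta-v'r)/\sigma\}$. If $\theta_n/e_k\to0$, every $\ell$-symmetric test has risk at least $1-o(1)$. If $|\theta_n|/e_k\to\infty$, there is an $\ell$-symmetric test, using $H$ and $h$ but not $\sigma$, whose risk tends to zero.*

PROOF. Regard $\theta$ as the last coefficient in the enlarged model. The first claim follows from (3.2). For the second, reject when $|\hat\theta|>|\theta_n|/2$, and use Theorem 3.2. □

The normalization of the marked empirical process in [4] corresponds to departures of size $n^{H-1}$. This is the optimal detection rate exactly when $\Delta$ belongs to the span of $\sigma$ and the components of $r$.

## APPENDIX

We begin with some facts used in both proofs. The function $V_\ell$ is nonincreasing, and $V_\ell(x)\ge1\vee\ell^{1-2x}$. By Chebyshev's sum inequality,

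$$V_\ell(x)V_\ell(y)\le\ell\,V_\ell(x+y),\qquad x,y\ge0.\tag{A.1}$$

Let $Z$ be a polynomial of degree at most $j$ in a standard normal vector, with values in a Euclidean space. Hypercontractivity and the Hermite expansion give, in every dimension,

$$\|Z\|_p\le(p-1)^{j/2}\|Z\|_2\quad(p\ge2),\qquad\|\nabla Z\|_2\le j^{1/2}\|Z\|_2;\tag{A.2}$$

see [7, 14].

Choose $0<\tau<1$ with $\tau^2/\pi\le\inf(f_X\wedge f_u)$, and put $\rho:=(1-\tau^2)^{1/2}$. We may write

$$W_t=\rho m_t+\tau\eta_t,\tag{A.3}$$

where the $\eta_t$ are i.i.d. standard bivariate normal, and $m_t=(m_{t1},m_{t2})$ is independent of them and again satisfies Assumption 1. Let $\gamma_1,\gamma_2$ be the covariance functions of its components, and put $\gamma^\alpha:=\gamma_1^{\alpha_1}\gamma_2^{\alpha_2}$. Given $m$, the $W_t$ are independent with densities

$$\varphi_t(w):=(2\pi\tau^2)^{-1}\exp\{-|w-\rho m_t|^2/2\tau^2\}.$$

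Fix a block $I$, and let $\Sigma$ be the covariance matrix of $(m_{t2})_{t\in I}$. With $H_\alpha(x,u):=H_{\alpha_1}(x)H_{\alpha_2}(u)$, define

$$A_\alpha:=(H_\alpha(m_t))_{t\in I},\qquad S_\alpha:=\sum_{t\in I}H_\alpha(m_t),$$

$$U_\alpha:=\Sigma^{1/2}A_\alpha,\qquad s_\alpha^2:=\ell V_\ell(d(\alpha)+b).$$

Since $EH_\alpha(m_t)H_\mu(m_s)=1_{\{\alpha=\mu\}}\gamma^\alpha(t-s)$,

$$ES_\alpha^2\le C\ell V_\ell(d(\alpha)),\qquad E|U_\alpha|^2\le Cs_\alpha^2.\tag{A.4}$$

The constant is uniform in $\alpha$. Indeed, every $|\gamma^\alpha|$ with $d(\alpha)>1/2$ is dominated by one of finitely many summable sequences.

For an interval $I'\subset I$, Parseval's identity and the Cauchy–Schwarz inequality give

$$1_{I'}'\Sigma^{-1}1_{I'}=\sup_{x\ne0}\frac{(1_{I'}'x)^2}{x'\Sigma x}\le C\int_{-\pi}^{\pi}(\ell^2\wedge\lambda^{-2})|\lambda|^{1-2b}d\lambda\le C\ell^{2b}.\tag{A.5}$$

The same bound holds for $\{u_t\}$, and for $\{m_{t1}\}$ with $a$ in place of $b$.

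The first lemma is the only place in the proof of Theorem 2.1 where symmetry is used. Let $\chi_z=\chi(\cdot-z)$, $z\in\mathbb Z^2$, be a smooth partition of unity, with $\chi_z$ supported in $Q_z:=z+[-1,1]^2$. For a function of $w=(x,u)$, write $\|\cdot\|$ for the Lebesgue $L^2$ norm.

LEMMA A.1. *Let $W_t$ be independent with positive densities $\varphi_t$ on $\mathbb R^2$, and let $0<\omega_{tz}\le\inf_{Q_z}\varphi_t$. For integrable $C^1$ functions $J_t$, put $\nu_{tz}:=-\partial_u(\chi_zJ_t)$. For each block $I$, put $\Lambda_z:=\sum_{t\in I}\omega_{tz}$ and*

$$\mathcal R_I:=\sum_z(1\wedge\Lambda_z^{-1})\bigg\{\Big\|\sum_{t\in I}\nu_{tz}\Big\|^2+\sum_{t\in I}\frac{\|\nu_{tz}\|^2}{\omega_{tz}}\bigg\}.$$

*Then every $\ell$-symmetric $F\in C_c^\infty$ satisfies*

$$\bigg(E\sum_{t=1}^n\frac{J_t}{\varphi_t}(W_t)\frac{\partial F}{\partial u_t}\bigg)^2\le C\,EF^2\sum_I\mathcal R_I.$$

PROOF. Define the first two Hoeffding components by $f_t(w):=E(F\mid W_t=w)-EF$ and

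$$E(F\mid W_t=w,W_s=w')=EF+f_t(w)+f_s(w')+f_{ts}(w,w').\tag{A.6}$$

The expectation to be bounded equals $\sum_t\int J_t\,\partial_uf_t=\sum_{I,z}\sum_{t\in I}\int\nu_{tz}f_t$. Set

$$N_{Iz}^2:=\sum_{t\in I}\omega_{tz}\int_{Q_z}f_t^2+\sum_{t\ne s\in I}\omega_{tz}\omega_{sz}\int_{Q_z^2}f_{ts}^2.$$

The components are orthogonal, and almost every point lies in four squares. Hence $\sum_{I,z}N_{Iz}^2\le8EF^2$.

Fix $I,z$ and drop them from the notation. If $\Lambda\le1$, use the bound

$$\Big|\sum_t\int\nu_tf_t\Big|\le N\Big(\sum_t\|\nu_t\|^2/\omega_t\Big)^{1/2}.$$

Suppose $\Lambda>1$. For $t\ne s$ in the same block, the left side of (A.6) is symmetric in $(w,w')$. Therefore

$$(f_t-f_s)(w)-(f_t-f_s)(w')=f_{ts}(w',w)-f_{ts}(w,w').$$

Integrate this against $\nu_t(w)1_Q(w')/4$. Since $\int\nu_t=0$,

$$\Big|\int\nu_t(f_t-f_s)\Big|\le\|\nu_t\|\Big(\int_{Q^2}f_{ts}^2\Big)^{1/2}.$$

Let $\bar f:=\Lambda^{-1}\sum_s\omega_sf_s$, so that $\int_Q\bar f^2\le N^2/\Lambda$. Then

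$$\begin{aligned}\Big|\sum_t\int\nu_tf_t\Big|&\le\Big|\int\bar f\sum_t\nu_t\Big|+\frac1\Lambda\sum_{t\ne s}\omega_s\Big|\int\nu_t(f_t-f_s)\Big|\\&\le\frac N{\Lambda^{1/2}}\bigg\{\Big\|\sum_t\nu_t\Big\|+\Big(\sum_t\|\nu_t\|^2/\omega_t\Big)^{1/2}\bigg\}.\end{aligned}$$

Sum over $I,z$ by the Cauchy–Schwarz inequality. □

We shall apply this conditionally on $m$, with

$$\omega_{tz}:=(2\pi\tau^2)^{-1}\exp\{-(|z-\rho m_t|+2)^2/2\tau^2\}.$$

LEMMA A.2. *For $\kappa_1>1$, the r.v. $K:=\sup_z\ell e^{-\kappa_1|z|^2/2}(1\wedge\Lambda_z^{-1})$ satisfies $\|K\|_p\le C_p$ for all $p<\infty$.*

PROOF. Take $1<\kappa_0<\kappa_1$. The inequality $(y+2)^2\le\kappa_0y^2+C$ and a Gaussian integration give $E\Lambda_z\ge C^{-1}\ell e^{-\kappa_0|z|^2/2}$.

Choose $s>1/(a\wedge b)$, so that $\sum_j|\gamma_i(j)|^{s/2}<\infty$ for $i=1,2$. By Young's inequality, both covariance matrices are bounded from $l^{s/(s-1)}$ to $l^s$, uniformly in $\ell$. Their square roots are therefore bounded from $l^2$ to $l^s$. Also, $\omega_{tz}^{1/s}$ is Lipschitz in $m_t$, uniformly in $z$. It follows that $\Lambda_z^{1/s}$, the $l^s$ norm of $(\omega_{tz}^{1/s})_{t\in I}$, is a $C$-Lipschitz function of a standard normal vector.

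By Gaussian concentration, its mean is within $C$ of $(E\Lambda_z)^{1/s}$, and

$$\Pr(\Lambda_z\le2^{-s}E\Lambda_z)\le C\exp\{-(E\Lambda_z)^{2/s}/C\}.$$

Thus $\|1\wedge\Lambda_z^{-1}\|_p\le C_p/E\Lambda_z$. Bound the supremum defining $K$ by the sum over $z$. □

The next lemma lets us prescribe finitely many Hermite moments of a shift. Put

$$L:=\{\alpha:d(\alpha)+b\le1/2\},\qquad G:=\big(U_\alpha'U_\mu/s_\alpha s_\mu\big)_{\alpha,\mu\in L}.$$

LEMMA A.3. *For each $p<\infty$, there is an $\ell_0$ such that $\|G^{-1}\|_p\le C_p$ for all $\ell\ge\ell_0$.*

PROOF. We first study $G^0_{\alpha\mu}:=\ell^{d(\alpha)+d(\mu)+2b-2}U_\alpha'U_\mu$. Up to constants, its normalization differs from that of $G$ only by logarithmic factors, at indices with $d(\alpha)+b=1/2$.

*Step 1: negative moments of $G^0$.* Let $N:=|L|$, and fix an integer $R$. For $\ell\ge RN$, split $I$ into intervals $I_{ji}$, $j\le R$, $i\le N$, of length at least $\ell/(2RN)$. Define $N\times N$ matrices by

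$$M^j_{i\alpha}:=\ell^{d(\alpha)-1}\sum_{t\in I_{ji}}H_\alpha(m_t).$$

Their entries have bounded moments of every order, since $d(\alpha)<1/2$. Applying (A.5) to the vector $\sum_\alpha x_\alpha\ell^{d(\alpha)+b-1}A_\alpha$ gives $|M^jx|^2\le Cx'G^0x$. Consequently,

$$|(G^0)^{-1}|\le C\max_j|M^j|^{2N-2}\big/\max_j(\det M^j)^2.\tag{A.7}$$

If $L=\{0\}$, the right side is bounded. Otherwise let $N_1:=\sum_{\alpha\in L}(\alpha_1+\alpha_2)\ge1$. Since monomials are linearly independent, there are $y_1,\dots,y_N\in\mathbb R^2$ with $\det(y_i^\alpha)\ne0$.

For $\lambda\in[0,1]^R$, obtain $m^\lambda$ from $m$ by adding $\lambda_j(\ell^{-a}y_{i1},\ell^{-b}y_{i2})$ on $I_{ji}$. By (A.5), these shifts have bounded Cameron–Martin norm. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives

$$\Pr(m\in A)^2\le C\Pr(m^\lambda\in A)\quad\text{for every Borel set }A.$$

Now $\det M^j(m^\lambda)$ is a polynomial of degree $N_1$ in $\lambda_j$ alone. Its leading coefficient is

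$$\det(y_i^\alpha)\prod_i(|I_{ji}|/\ell)\prod_\alpha(\alpha_1!\alpha_2!)^{-1/2},$$

which is nonrandom and bounded away from zero. So $|\det M^j(m^\lambda)|\le\epsilon$ only if $\lambda_j$ lies within $C\epsilon^{1/N_1}$ of one of its $N_1$ complex roots. Integrating over $\lambda$ yields

$$\Pr\Big(\max_j|\det M^j|\le\epsilon\Big)\le C\epsilon^{R/(2N_1)}.$$

Taking $R$ large in (A.7), we obtain any prescribed moment bound for $(G^0)^{-1}$.

*Step 2: $\operatorname{Var}G^0_{\alpha\mu}\le C$.* By the diagram formula for Hermite polynomials [7], $\operatorname{Var}(U_\alpha'U_\mu)$ is bounded by finitely many sums

$$C\sum_{t_1,\dots,t_4\in I}\ \prod_{i<j}\langle t_i-t_j\rangle^{-w_{ij}}.\tag{A.8}$$

The exponents include those of the factors $\gamma_2(t_1-t_2)\gamma_2(t_3-t_4)$. Only diagrams joining $\{1,2\}$ to $\{3,4\}$ contribute to the variance, so the graph $\{w_{ij}>0\}$ is connected. The exponents at each vertex sum to $2(d(\alpha)+b)$ or $2(d(\mu)+b)$, and so to at most 1. By connectedness, every $w_{ij}<1$. The total exponent is $w:=2(d(\alpha)+d(\mu)+2b)\le2$.

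Order the four times. Let $x_1\le x_2\le x_3$ be the three consecutive gaps, each increased by one, sorted by size with ties broken in a fixed way. Bound each $\langle t_i-t_j\rangle$ below by the largest of these lying between the two times. The product in (A.8) is then at most $x_1^{-w_1}x_2^{-w_2}x_3^{-w_3}$.

Here $w_1$ is a single exponent, so $w_1<1$. The sum $w_1+w_2$ comes from two disjoint pairs or from one triple, so it is less than 2. Finally, $w_1+w_2+w_3=w<3$. Summing successively over $x_1,x_2,x_3$ and the first time bounds (A.8) by $C\ell^{4-w}$, as required.

*Step 3.* In the order of symmetric matrices,

$$EG^0\le\{1+|G^0-EG^0|\,|(G^0)^{-1}|\}\,G^0.$$

The factor in braces is bounded in $L^p$ by Steps 1 and 2 and (A.2). Conjugating by a diagonal matrix gives the same inequality between $EG$ and $G$. The matrix $EG$ is diagonal. Its diagonal entries are bounded below for large $\ell$, because $\gamma_2(j)\gamma^\alpha(j)$ is asymptotic to a positive multiple of the nonsummable sequence $j^{-2(d(\alpha)+b)}$. □

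The last preparatory lemma deals with the dependence between blocks.

LEMMA A.4. *Let $\Sigma_n$ be the covariance matrix of $(m_{t2})_{t\le n}$. There is a $c_0>0$, free of $n$ and $\ell$, such that $\Sigma_n\ge c_0\operatorname{diag}(\Sigma,\dots,\Sigma)$.*

PROOF. For a finitely supported sequence $y$ on $\mathbb Z$, Parseval's identity gives

$$[y]^2:=\sum_{t\ne s}(y_t-y_s)^2|t-s|^{2b-2}\asymp\int_{-\pi}^\pi|\hat y(\lambda)|^2|\lambda|^{1-2b}d\lambda.$$

Thus $(x'\Sigma_nx)^{1/2}\asymp\sup\{x'y:[y]\le1\}$. Pitt's inequality [15] states that, for $0<b<1/2$, the last integral is at least $C^{-1}\sum_ty_t^2\langle t\rangle^{2b-1}$.

Let $x_I$ be the restriction of $x\in\mathbb R^n$ to the block $I$, and put $N_I^2:=x_I'\Sigma x_I$. Choose $y^I$ with $x_I'y^I=N_I^2$ and $[y^I]\le CN_I$, and let $y:=\sum_Iy^I1_I$. Separating the pairs within a block from the other pairs gives

$$[y]^2\le\sum_I[y^I]^2+C\sum_I\sum_{t\in I}(y^I_t)^2\operatorname{dist}(t,I^c)^{2b-1}\le C\sum_IN_I^2,$$

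by Pitt's inequality translated to the two ends of each block. Hence

$$\sum_IN_I^2=x'y\le C(x'\Sigma_nx)^{1/2}\Big(\sum_IN_I^2\Big)^{1/2}.\qquad\square$$

PROOF OF THEOREM 2.1. Put $\iota:=\ell/V_\ell(D)$, so that $(n/\ell)\iota=\delta(D)^{-2}$. Since $D\ge b$, we have $\iota\ge\ell^{2b}/C$. For any $m$-measurable $g_t$ with finite mean,

$$E\mathcal LF=E\sum_tg_t\frac{\partial F}{\partial u_t}+E\sum_t\{P(W_t)-g_t\}\frac{\partial F}{\partial u_t}.\tag{A.9}$$

We construct $g$ separately on each block and then bound the two terms. Only finitely many moments of $G^{-1}$ are used. Until the last paragraph, assume that $\ell$ is at least the corresponding $\ell_0$ of Lemma A.3.

*Step 1: construction of the shift.* Fix $\rho<\rho_1<1$ and $1<\kappa_1<\kappa<2/(1+\rho_1^2)$. Introduce the Hilbert norm

$$\|J\|_*^2:=\int\{J^2+(\partial_uJ)^2\}e^{\kappa|w|^2/2}dw.$$

Let $\phi$ be the standard bivariate normal density. Write $|\alpha|:=\alpha_1+\alpha_2$ and $\phi_\alpha:=\rho^{|\alpha|}H_\alpha\phi$. Mehler's formula reads $\varphi_t=\sum_\alpha H_\alpha(m_t)\phi_\alpha$.

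Let $\varphi_t^{(1)}$ be the same kernel with $\rho_1$ in place of $\rho$. A Gaussian integration, using $\kappa(1+\rho_1^2)<2$, shows that $E\|\varphi_t^{(1)}\|_*^2+E\|P\varphi_t^{(1)}\|_*^2<\infty$. Bessel's inequality therefore gives

$$\|\phi_\alpha\|_*+\|P\phi_\alpha\|_*\le C\vartheta^{|\alpha|},\qquad\vartheta:=\rho/\rho_1<1.\tag{A.10}$$

Define the r.v.'s $B_\alpha$, all but finitely many of which vanish, by

$$\sum_{d(\mu)\le1/2}S_\mu P\phi_\mu=\sum_\alpha B_\alpha\phi_\alpha.$$

Each $B_\alpha$ is a fixed linear combination of those $S_\mu$ for which $d(\alpha)\le d(\mu)+d(P)$. For such $\mu$, (A.1) gives

$$V_\ell(d(\mu))\le\iota V_\ell(d(\mu)+D)\le\iota V_\ell(d(\alpha)+b).$$

Hence, by (A.4),

$$EB_\alpha^2\le C\iota s_\alpha^2.\tag{A.11}$$

Now set

$$\zeta:=G^{-1}(B_\alpha/s_\alpha)_{\alpha\in L},\qquad U:=\sum_{\alpha\in L}\zeta_\alpha U_\alpha/s_\alpha,\qquad(g_t)_{t\in I}:=\Sigma^{1/2}U.$$

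For every $\alpha$, we have $\sum_{t\in I}g_tH_\alpha(m_t)=U'U_\alpha$. By construction,

$$U'U_\alpha=B_\alpha,\qquad\alpha\in L.\tag{A.12}$$

Let $\nabla$ denote differentiation with respect to the standard normal vector $\Sigma^{-1/2}(m_{t2})_{t\in I}$. For $\alpha\in L$, the variables $U_\alpha/s_\alpha$ and $B_\alpha/(s_\alpha\iota^{1/2})$ are polynomials of bounded degree and bounded $L^2$ norm. By (A.2), they and their derivatives have bounded moments. Lemma A.3 and the identity $\nabla G^{-1}=-G^{-1}(\nabla G)G^{-1}$ then yield, for any prescribed $p$,

$$\|\zeta\|_p+\|U\|_p+\|\nabla U\|_p\le C\iota^{1/2}.\tag{A.13}$$

Replacing $G^{-1}$ by $(G+\epsilon\,\mathrm{Id})^{-1}$ and letting $\epsilon\downarrow0$ also shows that $U$ belongs to the Gaussian Sobolev space of order one.

*Step 2: the first term of (A.9).* By Lemma A.4, we can represent $(m_{t2})_{t\le n}$ as $c_0^{1/2}(\Sigma^{1/2}\xi_I)_I$ plus an independent Gaussian vector, where $\xi=(\xi_I)_I$ is standard normal. Let $\mathbf U$ collect the vectors $U$ of all blocks, and put $\Gamma:=E(F\mid m)$.

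By (A.3), the first term of (A.9) equals $\rho^{-1}c_0^{-1/2}E\mathbf U'\nabla_\xi\Gamma$. Gaussian integration by parts, with the $L^2$ bound for the divergence ([14], Section 1.3), gives

$$|E\mathbf U'\nabla_\xi\Gamma|^2\le E\Gamma^2\,\{E|\mathbf U|^2+E|\nabla_\xi\mathbf U|^2\}.$$

Each $U$ depends only on its own block, so $\nabla_\xi\mathbf U$ is block diagonal, with blocks $c_0^{1/2}\nabla U$. By (A.13), the right side is at most $C\,EF^2\,(n/\ell)\iota$.

*Step 3: the second term of (A.9).* Apply Lemma A.1 given $m$, with $J_t:=(P-g_t)\varphi_t$. By the Cauchy–Schwarz inequality, it suffices to prove

$$E\mathcal R_I\le C\iota.\tag{A.14}$$

Let $m^*:=\max_{t\in I}|m_t|$ and $g^*:=\max_{t\in I}|g_t|$. The formulas for $\varphi_t$ and $\omega_{tz}$ give

$$\|\nu_{tz}\|\le C(1+g^*)\,\omega_{tz}\,e^{C(|z|+m^*)},\qquad\Lambda_z\le C\ell e^{-(|z|-m^*)_+^2/2}.$$

Bound the first part of $\mathcal R_I$ by Lemma A.2. For the second part, use $(1\wedge\Lambda_z^{-1})\Lambda_z=1\wedge\Lambda_z$ and split the sum at $|z|=m^*+2\sqrt{\log\ell}$. This yields

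$$\mathcal R_I\le\frac{CK}\ell\Big\|\sum_{t\in I}J_t\Big\|_*^2+C(1+g^*)^2e^{C(m^*+\sqrt{\log\ell})}.\tag{A.15}$$

Because of (A.12),

$$\sum_{t\in I}J_t=\sum_{d(\mu)>1/2}S_\mu P\phi_\mu+\sum_{\alpha\notin L}(B_\alpha-U'U_\alpha)\phi_\alpha.$$

In these sums, $\|S_\mu\|_2$, $\|U_\alpha\|_2$ and $s_\alpha$ are all at most $C\ell^{1/2}$. Choose $2<p_0<p_1$ with $\vartheta(p_1-1)^{1/2}<1$. By (A.2), (A.10), (A.11), (A.13) and Hölder's inequality, the $L^{p_0}$ norm of $\|\sum_tJ_t\|_*$ is at most

$$C(\ell\iota)^{1/2}\sum_\alpha\{\vartheta(p_1-1)^{1/2}\}^{|\alpha|}\le C(\ell\iota)^{1/2}.$$

Since $K$ has bounded moments, the first term of (A.15) has expectation at most $C\iota$.

For the second term, note that one of $|t-s|$, $|t-s'|$ is at least $|s-s'|/2$. Thus, for $\alpha\in L$,

$$\begin{aligned}E(\Sigma A_\alpha)_t^2&=\sum_{s,s'\in I}\gamma_2(t-s)\gamma_2(t-s')\gamma^\alpha(s-s')\\&\le CV_\ell(b)V_\ell(d(\alpha)+b)\le C\ell^{-2b}s_\alpha^2.\end{aligned}$$

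By (A.2), $\|\max_t|(\Sigma A_\alpha)_t|\|_p\le C_p\ell^{1/p-b}s_\alpha$. Taking $p$ large and using (A.13) and $\iota\ge\ell^{2b}/C$, we obtain $\|(1+g^*)^2\|_2\le C\iota\ell^{-b}$.

For all $p,\epsilon>0$ with $\epsilon<1$, we have $Ee^{pm^*}\le(\ell Ee^{p|m_1|/\epsilon})^\epsilon$. The exponential factor in (A.15) therefore has $L^2$ norm $O(\ell^b)$. This proves (A.14).

Finally, if $\ell<\ell_0$, take $g=0$. Then (A.2), (A.10) and (A.15) give $E\mathcal R_I\le C\le C\iota$, and (2.1) follows as before. □

We turn to the upper bound. Let $\psi$ be a bounded measurable function, and let $\psi_t$ stand for either $\psi(u_t)$ or $\psi(m_{t2})$. For $j\ge1$, put

$$M_j(f):=\frac1n\sum_{t=1}^n\tilde H_{jt}f(X_t)\psi_t,\qquad\bar\delta(x):=\{V_\ell(x)/\ell\}^{1/2}.$$

LEMMA A.5. *Under Assumption 1, the following hold.*

(a) *$EM_j(1)^2\le C^je_j^2$, with $C$ free of $j$.*

(b) *If $f$ is a polynomial of degree $i$, then $M_j(f)=O_p(\bar\delta((j-i)_+a))$.*

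(c) *If $Ef^4(X)<\infty$, then, for some constants $C^{-1}\le\varkappa_{j\ell}\le2$,*

$$M_j(f)=\varkappa_{j\ell}\,E\psi_1\,EH_j(X)f(X)+O_p(n^{-(a\wedge b)}).$$

PROOF. (a) Since the $\tilde H_{jt}$ sum to zero, we may center $\psi_t$. Let $f_0$ be the spectral density of the underlying Gaussian sequence. That of $\psi_t$ is a combination of the convolution powers $f_0^{*p}$, $p\ge1$, with nonnegative summable coefficients. Each power satisfies $f_0^{*p}(\lambda)\le p\sup_{|\lambda'|\ge|\lambda|/p}f_0(\lambda')$. The powers with $p>1/(2b)$ are uniformly bounded, since their covariances are uniformly summable. So $\psi_t$ has spectral density at most $C|\lambda|^{2b-1}$.

The sequence $\langle i\rangle^{-2b}$ is proportional to $\int_0^\infty x^{2b-1}e^{-x}e^{-x|i|}dx$. Restricting the integral to $|\lambda|\le x\le2|\lambda|$ shows that its spectral density is at least $|\lambda|^{2b-1}/C$. Hence the covariance matrices of $\psi_t$ and of $u_t$ are at most $C\Sigma^*$, where $\Sigma^*_{ts}:=\langle t-s\rangle^{-2b}$.

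With $\Gamma_j:=(\gamma_X(t-s)^j)_{t,s\le n}$ and $\Pi$ as in Section 4, it remains to prove

$$E\tilde H_j'\Sigma^*\tilde H_j=\operatorname{tr}(\Pi\Gamma_j\Pi\Sigma^*)\le C^jnV_\ell(b+ja).\tag{A.16}$$

Separating $H_j(X_t)$ from its block mean and using (A.1), we see that a diagonal block contributes at most

$$C^j\{\ell V_\ell(b+ja)+V_\ell(ja)V_\ell(b)\}\le2C^j\ell V_\ell(b+ja).$$

The Cauchy–Schwarz inequality gives the same bound for adjacent blocks. For blocks whose indices differ by $i\ge2$, the entries of $\Pi\Sigma^*\Pi$ are averages of mixed second differences, and so are at most $C\ell^{-2b}i^{-2}$ in absolute value. Those of $\Gamma_j$ are at most $C^j\ell^{-2ja}$. Such a pair contributes at most $C^j\ell V_\ell(b+ja)i^{-2}$. Summation gives (A.16).

(b) It suffices to bound the $L^1$ norm of the average over one block. The Hermite expansion of $H_jf$ has no terms of order below $(j-i)_+$. So the block average of $H_j(X_t)f(X_t)\psi_t$ has $L^2$ norm at most $C\bar\delta((j-i)_+a)$. The centering term has $L^1$ norm at most $C\bar\delta(ja)$.

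(c) The stated main term is $EM_j(f)$, with

$$\varkappa_{j\ell}=1-\ell^{-2}\sum_{t,s\in I}\gamma_X(t-s)^j\ge\tfrac12\Big(1-\sup_{i\ne0}|\gamma_X(i)|\Big)>0.$$

Also, $M_j(f)$ is the average of $\{H_j(X_t)-H_j(X_s)\}f(X_t)\psi_t$ over the pairs $(t,s)$ in a common block. The nonzero summands are bounded in $L^2$, and are functions of three-dimensional Gaussian vectors with uniformly nonsingular covariances.

For jointly Gaussian vectors, the maximal correlation equals the largest correlation between linear forms [8]. The covariance of two summands is therefore at most $C\langle i\rangle^{-2(a\wedge b)}$, where $i$ is the distance between the two sets of times. Each time in a pair is marginally uniform on $\{1,\dots,n\}$. Hence $\operatorname{Var}M_j(f)\le Cn^{-2(a\wedge b)}$. □

PROOF OF THEOREM 3.2. A second moment calculation and the ergodic theorem give $\tilde\beta-\beta=O_p(n^{-b})$. Together with Lemma A.5(a), this implies $\mathcal Q(\beta)=O_p(1)$. Almost surely, all residual signs are constant in a neighborhood of $\beta$, so $\mathcal Q(\hat\beta)\le1+\mathcal Q(\beta)$. Therefore

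$$\hat\beta-\beta=O_p(n^{-b}),\qquad T_j(\hat\beta)=O_p(e_j),\quad j\ge1.\tag{A.17}$$

Neither these bounds nor those below depend on $\beta$. Note that $n^{-1/2}\le e_j\le Cn^{-b}$.

Put $y:=(\hat\beta-\beta)'r_\sigma$, and let $y_j$ be the Hermite coefficients of this function. We shall prove

$$y_j=O_p(e_j)\qquad\text{for each }j\ge0.\tag{A.18}$$

The case $j=0$ follows from (A.17).

*Step 1: smoothing the signs.* Let $\Psi(x):=E\operatorname{sign}(x+\tau X)$. This function and all its derivatives are bounded, and $\Psi'>0$. Define

$$\bar T_j(f):=\frac1n\sum_t\tilde H_{jt}\Psi(\rho m_{t2}-f(X_t)).$$

Given the design and $(m_{t2})$, the summands of $T_j(z)$ are independent, and $T_j(z)$ has mean $\bar T_j((z-\beta)'r_\sigma)$. Half-spaces form a VC class. The maximal inequality for such classes ([16], Sections 4 and 7) bounds the conditional mean of the supremum over $z$ of the absolute difference by $Cn^{-1}(\sum_t\tilde H_{jt}^2)^{1/2}=O_p(n^{-1/2})$. Thus

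$$\bar T_j(y)=O_p(e_j),\qquad j\ge1.\tag{A.19}$$

*Step 2: polynomials of the target size.* Fix $j_0$ with $b+j_0a>1/2$, so that $e_j\asymp n^{-1/2}$ for $j\ge j_0$. We claim that

$$y^\circ=\sum_{i<j_0}y_i^\circ H_i,\quad y_i^\circ=O_p(e_i)\quad\Longrightarrow\quad\bar T_j(y^\circ)=O_p(e_j).\tag{A.20}$$

Expand $\Psi$ about $\rho m_{t2}$, with a remainder of fixed order exceeding $1/(2b)$. The remainder contributes $O_p(n^{-1/2})$. Every other term is a constant multiple of

$$y^\circ_{i_1}\cdots y^\circ_{i_p}\,M_j(H_{i_1}\cdots H_{i_p}),\qquad\text{with }\psi_t=\Psi^{(p)}(\rho m_{t2}).$$

If $p=0$ or all the indices vanish, use Lemma A.5(a). Otherwise suppose $i_1\ge1$. Then $e_{i_1}=(\ell/n)^{1/2}\bar\delta(b+i_1a)$, while $e_i\le\bar\delta(ia)$ for all $i\ge0$. By Lemma A.5(b) and (A.1), the order of the term is at most

$$(\ell/n)^{1/2}\,\bar\delta(b+i_1a)\prod_{s=2}^p\bar\delta(i_sa)\;\bar\delta\Big(\Big(j-\sum_si_s\Big)_+a\Big)\le(\ell/n)^{1/2}\bar\delta(b+ja)=e_j.$$

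*Step 3: iteration.* Suppose that $y_j=O_p(e_j+n^{-s})$ for every $j$. By (A.17), this holds for $s=b$. Define

$$y_i^\circ:=y_ie_i/(e_i+n^{-s}),\quad i<j_0,\qquad y^\bullet:=y-y^\circ.$$

Then (A.20) applies to $y^\circ$, and every Hermite coefficient of $y^\bullet$ is $O_p(n^{-s}+n^{-1/2})$.

The function $y^\bullet$ lies in the fixed finite-dimensional space spanned by $H_0,\dots,H_{j_0-1}$ and the components of $r_\sigma$. Finitely many Hermite coefficients separate the points of this space. Hence the coordinates of $y^\bullet$ in a fixed basis are also $O_p(n^{-s}+n^{-1/2})$. The coordinates of $y$ and $y^\circ$ are $O_p(n^{-b})$.

Pointwise,

$$|\Psi(x-y)-\Psi(x-y^\circ)+\Psi'(x)y^\bullet|\le C|y^\bullet|(|y|+|y^\circ|).$$

The basis functions have fourth moments. Applying Lemma A.5(c) to them gives

$$\bar T_j(y)-\bar T_j(y^\circ)=-\varkappa_{j\ell}\,E\Psi'(\rho X)\,y_j^\bullet+O_p\big(n^{-(a\wedge b)}(n^{-s}+n^{-1/2})\big).$$

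By (A.19) and (A.20), we conclude that $y_j=O_p(e_j+n^{-s-(a\wedge b)})$ for every $j$. After finitely many repetitions $s\ge1/2$, which proves (A.18).

*Step 4: linear functionals.* Let $k:=k(c)\wedge j_0$. If $EH_j(X)v'r_\sigma(X)=0$ for all $j\ge k$, then $v'r_\sigma$ is zero or a polynomial of degree less than $k(c)$. Hence $c'v=0$. It follows that $c$ is a finite linear combination of the vectors $EH_j(X)r_\sigma(X)$, $j\ge k$. The error $c'(\hat\beta-\beta)$ is the same combination of the $y_j$. By (A.18), it is $O_p(e_k)=O_p(e_{k(c)})$. □
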